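# How Much Must Be Disclosed? A Square-Root Law for Distribution Estimation under Utility-Optimized Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Utility-optimized local differential privacy (ULDP) gains accuracy by revealing some non-sensitive inputs outright. We ask how often this must happen, and we determine the least disclosure probability $\delta^*$ compatible with the optimal privacy–utility trade-off $M^*$ of discrete distribution estimation. With $v$ sensitive symbols, $|(\delta^*)^2M^*-1|\le 1/v$ for every alphabet size and privacy level. At a fixed privacy level, $\delta^*$ is therefore of order $v^{-1/2}$, whereas the known optimal schemes disclose with constant probability. At high privacy, the threshold also governs finite samples: above it, the ULDP minimax risk is *exactly* the LDP minimax risk of the sensitive alphabet alone for all large sample sizes, however many non-sensitive symbols there are. We also characterize the whole privacy–utility–disclosure trade-off and prove the two-design conjecture of Yoon, Park, Nam, and Lee.

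## I. Introduction

Local differential privacy (LDP) protects all values of a client's data equally. Utility-optimized LDP (ULDP) [2] protects a designated set of sensitive values and permits *invertible* outputs, each of which identifies a non-sensitive input with certainty. Yoon, Park, Nam, and Lee [1] found the exact privacy–utility trade-off (PUT) of distribution estimation under ULDP and attained it with utility-optimized block design (uBD) schemes.

Their analysis passes to extremal mechanisms, which make invertible outputs as likely as the constraint allows. This loses nothing when disclosure is free. However, the sensitive set is fixed once for everyone, and a client whose value lies outside it may still prefer not to be identified. At $\epsilon=1$ and with many sensitive symbols, the optimal uBD scheme identifies almost a third of these clients. We ask how much of this disclosure is needed.

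### A. Our Contribution

We determine the least disclosure probability $\delta^*$ of an optimal scheme for all parameters. It obeys a **square-root law**, $\delta^*\approx 1/\sqrt{M^*}$, which arises differently in two regimes.

- At high privacy, most disclosure in the uBD scheme is unnecessary. A fraction of about $\sqrt{e^\epsilon/v}$ of the clients must accept ULDP, and the rest can keep full $\epsilon$-LDP.
- At low privacy, optimal mechanisms are rigid and no disclosure can be removed. To show this, we prove the conjecture of [1, Sec. VII] that block sizes one and two are both needed, and together suffice, in the intermediate regime.

We then prove a **finite-sample identity**. At high privacy, [1] shows that non-sensitive symbols do not affect the leading term of the minimax risk. We show that for large $n$ they do not affect the minimax risk at all, as long as the disclosure budget exceeds $\delta^*$.

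Finally, we give the optimal PUT for every disclosure budget. The two endpoints of this curve are the LDP result of [3] and the ULDP result of [1].

### B. Paper Outline

Section II sets up the problem, and Section III collects earlier results. Section IV states our theorems. Sections V and VI prove the converse and achievability parts. Section VII gives a numerical example, and Section VIII concludes. The appendices contain the remaining proofs.

### C. Notations and Terminologies

We write $[w]=\{1,\dots,w\}$, $\Delta_w$ for the probability simplex, $e_x$ for the point mass at $x$, and $\mathbf 1_S$ for the indicator vector of $S$. For a mechanism $Q$, the *column* of an output $y$ is the vector $Q(y|\cdot)$, and $Q_P$ is the output distribution under input distribution $P$. Outputs with zero columns are ignored. We put $\operatorname{tr}_{-1}J=\operatorname{tr}(J^{-1})$, which is $\infty$ for singular $J$.

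## II. Problem Formulation

Let $w>v\ge1$ and $\epsilon>0$. The symbols in $[v]$ are sensitive, and those in $\mathcal X_{\rm N}=[w]\setminus[v]$ are not. Throughout,
$$m=w-v,\qquad \theta=e^\epsilon-1,\qquad u=\tfrac1v\mathbf 1_{[v]},\qquad c=1+\tfrac1v .$$
Thus $\|e_x-u\|^2=c$ for $x\in\mathcal X_{\rm N}$.

**Definition 1.** A mechanism $Q$ from $[w]$ to a finite set is **$(v,\epsilon)$-ULDP** [2] if each output $y$ is of one of two kinds:

1. *protected*: $Q(y|x)\le e^\epsilon Q(y|x')$ for all $x,x'$;
2. *invertible*: its column is a positive multiple of $e_x$ for some $x\in\mathcal X_{\rm N}$.

The **disclosure** of $Q$ is $D(Q)=\max_x\Pr(Y\text{ is invertible}\mid X=x)$.

Equivalently, $D(Q)$ is the least $\delta$ for which $Q$ is $(\epsilon,\delta)$-LDP.

Each of $n$ clients draws $X_i\sim P$ independently and reports $Y_i\sim Q(\cdot|X_i)$. For $\delta\in[0,1]$, define
$$M_n^*(w,v,\epsilon,\delta)=\inf_{Q:\,D(Q)\le\delta}\ \inf_{\hat P}\ \sup_{P\in\Delta_w}\mathbb E\|\hat P(Y^n)-P\|^2,$$
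where $Q$ is $(v,\epsilon)$-ULDP and $\hat P$ is any estimator. Let
$$M^*(\delta)=\liminf_{n\to\infty} nM_n^*(w,v,\epsilon,\delta).$$
Then $M^*:=M^*(1)$ is the optimal PUT of [1].

Let $L_{v,n}$ be the minimax risk under $\epsilon$-LDP on the alphabet $[v]$, and let $L_v=\lim_n nL_{v,n}$. Restricting $P$ to $[v]$ gives
$$M_n^*(w,v,\epsilon,\delta)\ge M_n^*(w,v,\epsilon,1)\ge L_{v,n}.\tag{1}$$

## III. Preliminaries and Related Works

### A. Discrete Distribution Estimation under LDP & ULDP

For $v\ge2$, it is known [3], [4] that $L_v=\min_kR_k$, where
$$R_k=\frac{(v-1)^2(k\theta+v)^2}{vk(v-k)\theta^2},\qquad R_0=R_v=\infty .$$
Let $K^*$ be the set of minimizers and put $E_v=\ln\sqrt{(v-1)(v-2)/2}$. We call the case $v\ge4$, $\epsilon\le E_v$ **Regime I**, and every other case **Regime II**. By [4], $K^*$ contains some $k\ge2$ in Regime I, and $1\notin K^*$ if $\epsilon<E_v$. In Regime II with $v\ge2$, we have $K^*=\{1\}$.

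Put $f_k=k\theta/(k\theta+v)$. For $1\le k<v$,
$$f_k^2R_k=\frac{(v-1)^2k}{v(v-k)}\quad\begin{cases}=1-1/v&(k=1),\\ >c&(k\ge2).\end{cases}\tag{2}$$
The inequality follows from monotonicity in $k$ and $v^2-3v+4>0$.

Recent work on LDP treats the structure of optimal mechanisms [5], [6] and finite-sample optimality of linear estimators [7]. For ULDP, order-optimal schemes appear in [2], [8], [9], and the exact constant in [1]. Revealing the input with probability $\delta$ is a familiar device under $(\epsilon,\delta)$-LDP [10]. To our knowledge, no earlier work minimizes disclosure among optimal ULDP schemes.

### B. Cramér–Rao Lower Bounds

Let $\Pi$ be the projection onto $\mathcal H=\{h:\sum_xh_x=0\}$. If every output has positive probability under $P$, define the score $s(y)=\Pi Q(y|\cdot)/Q_P(y)$ and the Fisher information $J_{P,Q}=\mathbb E_P[ss^{\mathsf T}]$, an operator on $\mathcal H$.

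A function $g$ of one report is *unbiased* if $\mathbb E[g(Y)|X=x]=e_x$ for all $x$. Such a $g$ satisfies $\mathbb E_P[s(g-P)^{\mathsf T}]=\Pi$, and hence
$$\mathbb E_P\|g-P\|^2\ge\operatorname{tr}_{-1}J_{P,Q}.\tag{3}$$
If $J_{P,Q}$ is invertible, equality holds for the score-based estimator $g=P+J_{P,Q}^{-1}s$ (cf. [1], [11]). It is unbiased because $\mathbb E_{P'}s=J_{P,Q}(P'-P)$.

**Theorem 1** ([1, Thm. 7]). *Let $\mathcal Q$ be a compact set of mechanisms with a common finite output alphabet. For every $P$ with full support,*
$$\liminf_n\ n\inf_{Q\in\mathcal Q}\inf_{\hat P}\sup_{P'}\mathbb E_{P'}\|\hat P-P'\|^2\ \ge\ \inf_{Q\in\mathcal Q}\operatorname{tr}_{-1}J_{P,Q}.$$

### C. Extremal Mechanisms and uBD Schemes

An *extremal ULDP mechanism* has a column $\gamma_S(\mathbf 1+\theta\mathbf 1_S)$, $\gamma_S\ge0$, for each nonempty $S\subseteq[v]$, and one invertible output for each $x\in\mathcal X_{\rm N}$. Let $t(Q)\in\Delta_v$ be the law of $|S|$ under $Q_u$. Since $\sum_S\gamma_S=\sum_kt_k(1-f_k)$, each non-sensitive input is disclosed with probability
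$$f(t)=\sum_kt_kf_k,\qquad t=t(Q).$$

Let $P^{(\beta)}=(1-\beta)u+\frac\beta m\mathbf 1_{\mathcal X_{\rm N}}$. Our $\beta$ is $1-\alpha$ in the notation of [1]. Set $q_k=1-\beta f_k$, $b=1-\frac1m$ and $h=\frac1v+\frac1m$, so that $b+h=c$. The objective of [1] can then be written as
$$M(\beta,t)=\frac1A+\frac{\beta b}{f(t)}+\frac{\beta h}{B},\qquad A=\sum_k\frac{t_k}{R_kq_k},\quad B=\sum_k\frac{t_kf_k}{q_k}.\tag{4}$$
The term $1/A$ is omitted if $v=1$.

**Theorem 2** ([1, Thms. 3, 4, 8 and Secs. V-C, VI]).

1. *Every ULDP mechanism is a post-processing of an extremal one. For extremal $Q$ and $0<\beta<1$, $\operatorname{tr}_{-1}J_{P^{(\beta)},Q}\ge M(\beta,t(Q))$.*
2. *$M$ is concave–convex on $[0,1]\times\Delta_v$ and has a saddle point $(\beta^*,t^*)$, of value $M^*$. This value is attained by a uBD scheme, whose mechanism is extremal with $t(Q)=t^*$.*
3. *In Regime I, $M^*=L_v$.*
4. *Let $\epsilon_H=\ln\big(m+\sqrt{(w-1)(w-2)/2}\big)$. Let $\epsilon_L=E_v$ for $v\ge3$, and $\epsilon_L=\ln\big(1+\sqrt{2m/(m+1)}\big)$ for $v=2$. In Regime II, one may take $t^*=e_1$ unless $v\ge2$ and $\epsilon_L<\epsilon<\epsilon_H$.*

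The inequality in part 1 extends to $\beta=1$ by continuity.

## IV. Main Results

We first settle the shape of the saddle point, including the conjecture of [1].

**Theorem 3.** *In Regime II, every saddle point has $\beta^*>0$, and $t^*$ is the unique minimizer of $M(\beta^*,\cdot)$. In particular, $t^*$ is unique. It has the form*
$$t^*=(1-\tau,\tau,0,\dots,0),\qquad 0\le\tau<1,$$
*with $\tau>0$ if and only if $v\ge2$ and $\epsilon_L<\epsilon<\epsilon_H$. Moreover, $f(t^*)^2M^*<c$.*

The proof is in Appendix A. The next theorem answers our question.

**Theorem 4 (Square-root law).** *For all $w>v\ge1$ and $\epsilon>0$, we have $M^*(\delta)=M^*$ if and only if $\delta\ge\delta^*$, where*
$$\delta^*=\begin{cases}\sqrt{\dfrac{v+1}{vL_v}}&\text{in Regime I},\\[2mm](1-\tau)f_1+\tau f_2&\text{in Regime II}.\end{cases}$$
*In both regimes,*
$$1-\frac1v\ \le\ (\delta^*)^2M^*\ \le\ 1+\frac1v,\tag{5}$$
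*and the right inequality is an equality exactly in Regime I.*

For fixed $\epsilon$ and $v\to\infty$, we get $\delta^*\sim\sinh(\epsilon/2)/\sqrt v$, whatever $w$ is. The disclosure of the optimal uBD scheme tends instead to $(1-e^{-\epsilon})/2$.

Disclosure can also be confined to volunteers, in the spirit of the hybrid model [12]. Suppose each client *consents* with probability $\pi$, independently of the data. Consenting clients use a ULDP mechanism, the others use an $\epsilon$-LDP mechanism on all of $[w]$, and the server knows who consented.

**Corollary 5.** *In Regime I, with $k=\max K^*$, the asymptotic error $M^*$ is attainable if and only if*
$$\pi\ge\pi^*:=\frac{\delta^*}{f_k}=\frac1{v-1}\sqrt{\frac{(v+1)(v-k)}{k}} .$$
*In Regime II, it is attainable if and only if $\pi=1$.*

At high privacy, a budget above $\delta^*$ loses nothing even in the lower-order terms of the risk.

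**Theorem 6 (Finite-sample identity).** *Let $v\ge4$, $\epsilon<E_v$ and $\delta>\delta^*$. There is $n_0=n_0(v,\epsilon,\delta)$ such that, for all $n\ge n_0$ and all $w>v$,*
$$M_n^*(w,v,\epsilon,\delta)=M_n^*(w,v,\epsilon,1)=L_{v,n}.$$

For $\delta<\delta^*$, Theorem 4 shows that the first equality fails for each $w$ and all large $n$. The proof of Theorem 6 does not require the value of $L_{v,n}$.

Finally, we describe the trade-off at every budget.

**Theorem 7.** *For $\delta\in[0,1]$,*
$$M^*(\delta)=\sup_{0<\beta<1}\ \min_{\mu,d}\ \left[\frac{(v-1)^2}{F_1}+\frac{(m-1)^2}{F_2}+\frac1{F_3}\right].$$
*Terms with zero numerator are omitted. The minimum is over $d\in[0,\delta]$ and $\mu_{kj}\ge0$ $(0\le k\le v,\ 0\le j\le m)$ such that*
$$\sum\mu_{kj}\Big(1+\frac{\theta k}v\Big)=1,\qquad\sum\mu_{kj}\Big(1+\frac{\theta j}m\Big)=1-d .$$
*With $\lambda_{kj}=\theta^2\mu_{kj}\big/\big(1+\theta(1-\beta)k/v+\theta\beta j/m\big)$, the denominators are*
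$$F_1=\sum\lambda_{kj}\frac{k(v-k)}v,\qquad F_2=\sum\lambda_{kj}\frac{j(m-j)}m+\frac{dm(m-1)}\beta,$$
$$F_3=\frac{vm}w\Big[\sum\lambda_{kj}\Big(\frac kv-\frac jm\Big)^2+\frac d\beta\Big].$$
*For $v\ge2$,*
$$\max\Big\{L_v,\frac1{\delta+1/L_w}\Big\}\le M^*(\delta)\le4L_v+\frac3{\delta+1/L_w}.\tag{6}$$

The proof is in Appendix B. By (6), disclosure of order $1/M^*$ suffices for optimality up to a constant factor. Exact optimality needs the square root of that amount.

## V. Converse

We first show that the optimal PUT is attained by an unbiased estimator of a single report. We then examine what equality forces in each regime.

### A. Reduction to One Report

Following the staircase idea of [10], take as outputs all sets $S\subseteq[w]$ and a symbol $\bar x$ for each $x\in\mathcal X_{\rm N}$. Put $a_S=\mathbf 1+\theta\mathbf 1_S$ and $a_{\bar x}=e_x$. Let
$$\Gamma_\delta=\Big\{\gamma\ge0:\ \sum_y\gamma_ya_y=\mathbf 1,\ \ \gamma_{\bar x}\le\delta\text{ for all }x\in\mathcal X_{\rm N}\Big\},$$
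and let $Q^\gamma$ be the mechanism with columns $\gamma_ya_y$.

A protected column is a multiple of a point of the cube $[1,e^\epsilon]^w$, so it is a nonnegative combination of the vertices $a_S$. Splitting columns in this way and collecting equal types shows that every ULDP mechanism with $D(Q)\le\delta$ is a post-processing of some $Q^\gamma$ with $\gamma\in\Gamma_\delta$. Unlike the reduction to extremal ULDP mechanisms, this one preserves disclosure.

**Lemma 8.** *Let $\Gamma$ be compact and convex with $\Gamma_0\subseteq\Gamma\subseteq\Gamma_1$. Then $n$ times the minimax risk over $\{Q^\gamma:\gamma\in\Gamma\}$ converges to*
$$\min_{\gamma\in\Gamma,\ g\text{ unbiased}}\ \max_P\ \mathbb E_P\|g-P\|^2=\sup_{P>0}\ \min_{\gamma\in\Gamma}\operatorname{tr}_{-1}J_{P,Q^\gamma}.\tag{7}$$
*The minimum on the left is attained, and the minimum on the right is concave in $P$.*

*Proof.* Put $z_y=\gamma_yg(y)$. Unbiased schemes correspond to the convex set $\mathcal A$ of pairs $(\gamma,z)$ such that $\gamma\in\Gamma$, $\sum_ya_y(x)z_y=e_x$ for all $x$, and $z_y=0$ whenever $\gamma_y=0$. This set contains randomized response, so it is nonempty. With $0/0=0$, the risk is
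$$\Psi(\gamma,z;P)=\sum_y\langle a_y,P\rangle\frac{\|z_y\|^2}{\gamma_y}-\|P\|^2 .$$
It is convex and lower semicontinuous in $(\gamma,z)$, and concave and continuous in $P$. Sion's theorem [13] gives
$$\inf_{\mathcal A}\max_P\Psi=\max_P\psi(P),\qquad\psi(P):=\inf_{\mathcal A}\Psi .$$
The function $\psi$ is concave and nonnegative, so its maximum equals its supremum over $P>0$. For such $P$, (3) and its equality case give $\psi(P)=\min_\gamma\operatorname{tr}_{-1}J_{P,Q^\gamma}$.

Evaluating $\Psi$ at the uniform distribution shows that a minimizing sequence satisfies $\|z_y\|^2\le C\gamma_y$ for a constant $C$. It therefore has a limit point in $\mathcal A$, which is a minimizer. This proves (7).

Averaging $g$ over the $n$ reports achieves the left side of (7), and Theorem 1 gives the right side as a lower bound. ∎

### B. Regime I

Call $(\gamma,g)$ an **optimal pair** if $\gamma\in\Gamma_1$, $g$ is unbiased for $Q^\gamma$, and $\max_P\mathbb E_P\|g-P\|^2=M^*$. By Lemma 8, $M^*(\delta)=M^*$ implies that an optimal pair exists with $\gamma\in\Gamma_\delta$. The necessity part of Theorem 4 thus follows from the next two propositions.

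Let $\mathcal H_1$ consist of the vectors in $\mathcal H$ supported on $[v]$, and let $\Pi_1$ be the projection onto it. Restrict $Q^\gamma$ to inputs in $[v]$. With $k=|S\cap[v]|$, the score at $u$ is
$$s(S)=\frac{\theta(\mathbf 1_{S\cap[v]}-ku)}{1+\theta k/v}\in\mathcal H_1,\qquad\|s(S)\|^2=\frac{(v-1)^2}{R_k}.\tag{8}$$

**Proposition 9.** *In Regime I, every optimal pair has $\gamma_{\bar x}\ge\sqrt{c/L_v}$ for every $x\in\mathcal X_{\rm N}$. Also, $|S\cap[v]|\in K^*$ whenever $\gamma_S>0$.*

*Proof.* Write $L=L_v=M^*$. Unbiasedness gives $\mathbb E_u\langle s,g-u\rangle=v-1$. By (8),
$$\mathbb E_u\Big\|g-u-\frac{Ls}{v-1}\Big\|^2=\mathbb E_u\|g-u\|^2-2L+L^2\,\mathbb E_u\frac1{R_{|S\cap[v]|}}\le L-2L+L=0 .$$
Every $S$ with $\gamma_S>0$ has positive probability under $u$. For each such $S$, equality gives
$$|S\cap[v]|\in K^*,\qquad g(S)-u\in\mathcal H_1,\qquad\|g(S)-u\|^2=L .$$

Fix $x\in\mathcal X_{\rm N}$ and put $d=\gamma_{\bar x}$. The vector $e_x-u$ is orthogonal to $\mathcal H_1$, so unbiasedness at $x$ requires
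$$d\,(I-\Pi_1)(g(\bar x)-u)=e_x-u .$$
Hence $d>0$ and $\|g(\bar x)-u\|^2\ge c/d^2$. At $P=(1-\beta)u+\beta e_x$, we obtain
$$L\ge\mathbb E_P\|g-u\|^2-\|P-u\|^2\ge(1-\beta d)L+\frac{\beta c}d-\beta^2c .$$
Subtract $L$, divide by $\beta$, and let $\beta\downarrow0$. The result is $d^2L\ge c$. ∎

### C. Regime II

**Proposition 10.** *In Regime II, every optimal pair has $\gamma_{\bar x}=f(t^*)$ for every $x\in\mathcal X_{\rm N}$. Also, $\gamma_S>0$ only if $\emptyset\ne S\subseteq[v]$.*

*Proof.* Realize $Q^\gamma$ as a Markov chain $X\to Y'\to Y$ whose first step is an extremal mechanism $Q'$. Let $P=P^{(\beta^*)}$. Since $\beta^*>0$, all outputs of both mechanisms have positive probability under $P$. Their scores satisfy $s(Y)=\mathbb E[s'(Y')|Y]$, so
$$J_{P,Q'}-J_{P,Q^\gamma}=\mathbb E\operatorname{Cov}(s'(Y')\mid Y)\succeq0 .$$
By (3) and Theorem 2,
$$M^*\ge\operatorname{tr}_{-1}J_{P,Q^\gamma}\ge\operatorname{tr}_{-1}J_{P,Q'}\ge M(\beta^*,t(Q'))\ge M^* .$$
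Thus $t(Q')=t^*$ by Theorem 3. Also $J_{P,Q^\gamma}=J_{P,Q'}$, so $s'(Y')$ is a function of $Y$.

A score determines its column up to scale, because $\langle Q'(y'|\cdot),P\rangle/Q'_P(y')=1$. No two columns of $Q'$ are proportional. Hence $Y'$ itself is a function of $Y$, and each column of $Q^\gamma$ is a multiple of the corresponding column of $Q'$. Both claims follow. ∎

## VI. Achievability: Thinned Block Design Scheme

### A. Construction

In utility-optimized randomized response [2] and in simple uBD schemes [1], a non-sensitive client who is not disclosed behaves like a uniformly random sensitive client. We keep this device and make the disclosure probability a free parameter.

**Definition 2.** Let $1\le k<v$ and $0\le d\le f_k$. Take a block design on $[v]$ with block size $k$, that is, a family of $k$-sets covering all points equally often and all pairs equally often. The family of all $k$-sets is an example. The **$(k,d)$-thinned mechanism** acts as follows.

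- A sensitive input $x$ yields a block $S$ with probability proportional to $1+\theta\mathbf 1_S(x)$.
- A non-sensitive input $x$ yields $\bar x$ with probability $d$, and a uniformly random block otherwise.

For $d>0$, the estimator averages
$$g(S)=u+\frac{R_k}{v-1}s(S),\qquad g(\bar x)=u+\frac{e_x-u}d,$$
where $s$ is given by (8).

Relative to the uniform law on blocks, sensitive inputs give a block weight $1-f_k$ or $e^\epsilon(1-f_k)\ge1$. Non-sensitive inputs give it weight $1-d$, which lies between these. The mechanism is therefore ULDP with disclosure $d$. It uses no more outputs than the simple uBD scheme, which is the case $d=f_k$.

### B. Estimation Error and Optimality

**Proposition 11.** *The function $g$ is unbiased. If $P(\mathcal X_{\rm N})=\beta$, then*
$$\mathbb E_P\|g-P\|^2=R_k+\beta\Big(\frac cd-dR_k\Big)-\|P-u\|^2 .$$

*Proof.* Under $u$, the block is uniform. The balance conditions make the Fisher information on $\mathcal H_1$ a scalar, and by (8) this scalar is $(v-1)/R_k$. So $g$ is the score-based estimator on sensitive inputs, and it is unbiased there. In particular, a uniform block gives mean $u$, so input $x\in\mathcal X_{\rm N}$ gives mean $e_x$. Finally, $\|g-u\|^2$ equals $R_k$ with probability $1-\beta d$ and $c/d^2$ otherwise. ∎

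*Proof of Theorem 4.* Necessity was shown in Section V. In Regime I, choose $k\in K^*$ with $k\ge2$. By (2), $d=\sqrt{c/L_v}<f_k$ is allowed, and Proposition 11 bounds the risk by $L_v=M^*$. In Regime II, the optimal uBD scheme has disclosure $f(t^*)$.

In Regime I, (5) is immediate. In Regime II, Theorem 3 gives the strict upper bound. The lower bound is trivial for $v=1$, and otherwise $(\delta^*)^2M^*\ge f_1^2R_1=1-1/v$. ∎

*Proof of Corollary 5.* By Section V-A, we may assume that the two groups use $\gamma'\in\Gamma_1$ and $\gamma''\in\Gamma_0$. Given the output, the consent label is independent of the input. Hence Lemma 8 applies with $\Gamma=\pi\Gamma_1+(1-\pi)\Gamma_0$, and attaining $M^*$ requires an optimal pair with $\gamma=\pi\gamma'+(1-\pi)\gamma''$.

In Regime I, Proposition 9 gives $\pi\gamma'_{\bar x}\ge\delta^*$, and $|S\cap[v]|\le k$ on the support of $\gamma'$. Averaging the sensitive rows yields $\sum_S\gamma'_S\ge1-f_k$. Thus $\gamma'_{\bar x}\le f_k$ and $\pi\ge\delta^*/f_k$. Conversely, let the two groups use the thinned mechanisms with $d=\delta^*/\pi$ and $d=0$. The second is $\epsilon$-LDP, and the mixture is the $(k,\delta^*)$-thinned mechanism.

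In Regime II, suppose $\pi<1$. By Proposition 10, $\gamma''$ is supported on nonempty subsets of $[v]$. A non-sensitive row gives $\sum_S\gamma''_S=1$, while the average sensitive row gives $\sum_S\gamma''_S(1+\theta|S|/v)=1$. These are incompatible. ∎

### C. Exact Optimality with Finitely Many Clients

We now prove Theorem 6. We extend an exactly minimax LDP scheme and let the server simulate a report for each disclosed client. We then move the minimax estimate toward a linear estimate, by an amount that depends on the number of disclosures. If the two estimates are close, removing the simulation noise pays for the non-sensitive coordinates. If they are far apart, strict convexity of the loss pays instead.

Write $L=L_v$ and $\ell_n=nL_{v,n}\to L$. Since $1\notin K^*$, (2) allows us to decrease $\delta$ so that $\delta^*<\delta\le f_k$ for all $k\in K^*$. Below, constants $C$ and terms $o(1)$ depend only on $(v,\epsilon,\delta)$. In particular, they are uniform in $w$ and $P$.

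*a) The LDP scheme.* On the alphabet $[v]$, it suffices to use columns $\gamma_S(\mathbf 1+\theta\mathbf 1_S)$ with $\emptyset\ne S\subseteq[v]$, since the columns for $\emptyset$ and $[v]$ are proportional. Estimates may be projected onto $\Delta_v$. By compactness, there is an exactly minimax pair $(Q^{(n)},T_n)$. Let $J_n$ be the Fisher information of $Q^{(n)}$ at $u$.

For $\eta>0$, the mechanisms of this form with $\operatorname{tr}_{-1}J_{u,Q}\ge L+\eta$ form a compact set. By Theorem 1, this set excludes $Q^{(n)}$ for large $n$. Together with (8), this gives
$$\operatorname{tr}_{-1}J_n\le L+o(1),\qquad\operatorname{tr}J_n=(v-1)^2\,\mathbb E_u\frac1{R_{|S|}}\le\frac{(v-1)^2}L .$$
The arithmetic–harmonic mean inequality is therefore an equality for the eigenvalues of every limit point of $J_n$. Hence $J_n\to\frac{v-1}LI$ and $Q^{(n)}_u(|S|\in K^*)\to1$.

The unbiased function $g=u+J_n^{-1}s$ satisfies $\|g(S)-u\|^2\le L+o(1)$ for all $S$. Consequently,
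$$\sup_{p\in\Delta_v}\mathbb E_p\|g-p\|^2\le\ell_n+o(1).\tag{9}$$

*b) The ULDP scheme.* Put $\nu(S)=\min\{\delta,f_{|S|}\}\,Q^{(n)}_u(S)$ and $d=\sum_S\nu(S)\le\delta$. Extend $Q^{(n)}$ to $x\in\mathcal X_{\rm N}$ by
$$Q(S|x)=Q^{(n)}_u(S)-\nu(S),\qquad Q(\bar x|x)=d .$$
Since $(1-f_{|S|})Q^{(n)}_u(S)=\gamma_S$, we have $\gamma_S\le Q(S|x)\le e^\epsilon\gamma_S$. So $Q$ is ULDP.

Let $\bar g$ and $\sigma^2$ be the mean and total variance of $g$ under $\nu/d$. By step a), $\nu-\delta Q_u^{(n)}\to0$. Thus $d\to\delta$ and $\sigma^2\to L$.

Fix $P$. Let $\beta=P(\mathcal X_{\rm N})$ and $p=\sum_{x\le v}P_xe_x+\beta u$. Let $I_i$ indicate that $Y_i$ is invertible, and put $N=\sum_iI_i$. The server sets $Z_i=Y_i$ if $I_i=0$, and draws $Z_i\sim\nu/d$ otherwise. Then $Z_1,\dots,Z_n$ are i.i.d. with law exactly $Q^{(n)}_p$. Define
$$T=T_n(Z^n),\qquad U=\frac1n\sum_ig(Z_i),\qquad V=\frac1n\sum_iI_i\,(g(Z_i)-\bar g).$$
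For a constant $\kappa\ge2$ to be chosen and $n\ge\kappa^2$, put $\rho=1-\kappa/n$ and
$$\hat p=U-V+\rho^N(T-U),\qquad\hat P=\hat p+\frac1{nd}\sum_iI_i\,(e_{X_i}-u).$$
The server can compute $\hat P$, because it knows $X_i$ when $I_i=1$. Its randomization can be removed by Jensen's inequality. If $\beta=0$, then $\hat P=T$ and the risk is at most $L_{v,n}$. Assume from now on that $\beta>0$.

*c) Decomposition of the risk.* The last term of $\hat P$ is unbiased for $P-p$ and orthogonal to $\mathcal H_1$, whereas $\hat p-p\in\mathcal H_1$. Therefore
$$n\mathbb E\|\hat P-P\|^2\le n\mathbb E\|\hat p-p\|^2+\beta c/d.\tag{10}$$
With $W=T-U$, expanding the square gives
$$\|\hat p-p\|^2=\|U-V-p\|^2+\rho^N\big(\|T-p\|^2-\|U-p\|^2\big)-(\rho^N-\rho^{2N})\|W\|^2-2\rho^N\langle V,W\rangle .$$
Since $U-V=\mathbb E[U|Y^n]$, we have $n\mathbb E\|U-V-p\|^2=n\mathbb E\|U-p\|^2-\beta d\sigma^2$.

Let $\Phi$, $\Phi'$ and $\xi$ be the conditional expectations of $\rho^N$, $\rho^{2N}$ and $\rho^NV$ given $Z^n$. The variables $T,U,W$ are functions of $Z^n$. Conditioning and completing the square in $W$ gives
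$$n\mathbb E\|\hat p-p\|^2\le n\mathbb E\big[\Phi\|T-p\|^2+(1-\Phi)\|U-p\|^2\big]-\beta d\sigma^2+n\mathbb E\frac{\|\xi\|^2}{\Phi-\Phi'}.\tag{11}$$
Given $Z^n$, the $I_i$ are independent Bernoulli variables with means
$$\omega_i=\frac{\beta\nu(Z_i)}{Q_p^{(n)}(Z_i)}\in[c_1\beta,\ e^\epsilon\beta],\qquad c_1=e^{-\epsilon}\min\{\delta,f_1\}.$$
In particular, $\Phi=\prod_i(1-\kappa\omega_i/n)$.

*d) The first term of (11).* Put $a=\kappa e^\epsilon\beta$. We have $0\le1-\Phi\le a$, and changing one $Z_i$ changes $\Phi$ by at most $a/n$. McDiarmid's inequality [14] gives
$$\Pr\big(|\Phi-\mathbb E\Phi|>an^{-1/4}\big)\le2e^{-2\sqrt n}.$$
Both $T$ and $U$ are bounded and have risk $O(1/n)$. Replacing $\Phi$ by $\mathbb E\Phi$ therefore changes the term by at most $Ca(n^{-1/4}+ne^{-2\sqrt n})$. By minimaxity of $T$ and by (9), the term is at most
$$\ell_n+\kappa\beta\cdot o(1).$$

*e) The last term of (11).* Put $r=\kappa c_1\beta/2$. Then $\Phi\le e^{-r}$. Since $\rho\ge1/2$, also
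$$\frac{\Phi'}\Phi=\prod_i\Big(1-\frac{\rho(1-\rho)\omega_i}{1-(1-\rho)\omega_i}\Big)\le e^{-r}.$$
Hence $\Phi^2/(\Phi-\Phi')\le1/(e^r-1)\le1/r$. Conditional independence gives
$$\frac\xi\Phi=\frac1n\sum_i\frac{\rho}{1-\kappa\omega_i/n}\;\omega_i\,(g(Z_i)-\bar g).$$
The fractions inside the sum lie in $[1-\kappa/n,1]$. The vectors $\omega_i(g(Z_i)-\bar g)$ are i.i.d., have norm at most $C\beta$, and have mean $\beta\sum_S\nu(S)(g(S)-\bar g)=0$. Thus
$$n\mathbb E\|\xi/\Phi\|^2\le C\beta^2(1+\kappa^2/n),$$
and the last term of (11) is at most $C\beta/\kappa$.

*f) Conclusion.* Combining these bounds with (10),
$$n\mathbb E\|\hat P-P\|^2\le\ell_n+\beta\Big[\frac c\delta-\delta L+\frac C\kappa+\kappa\cdot o(1)\Big].$$
Since $\delta>\delta^*$, we have $c/\delta-\delta L<0$. Choose $\kappa$ large and then $n_0$ large, so that the bracket is negative for $n\ge n_0$. The risk is then at most $L_{v,n}$ for all $w$ and $P$. Together with (1), this proves Theorem 6. ∎

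## VII. Numerical Example

The table evaluates our formulas at $\epsilon=1$ for the two alphabets used in the experiments of [1].

| $(w,v)$ | optimal $k$ | $M^*$ | uBD disclosure $f_k$ | least disclosure $\delta^*$ | least consent $\pi^*$ |
|---|---|---|---|---|---|
| $(277,35)$ | 9 | 121.7 | 30.6% | 9.2% | 30.0% |
| $(277,253)$ | 68 | 924.4 | 31.6% | 3.3% | 10.4% |

In the second case, nearly nine clients in ten can keep full LDP without any increase in worst-case error.

## VIII. Conclusion

An optimal ULDP scheme must disclose non-sensitive inputs with probability about $1/\sqrt{M^*}$, and this much suffices. At high privacy, any larger budget makes the non-sensitive symbols exactly free for large $n$.

These statements concern worst-case risk. By Proposition 11, thinning does raise the error at distributions with non-sensitive mass, although never above $M^*$ when $d\ge\delta^*$. The corresponding instance-wise trade-off and the smallest valid $n_0$ in Theorem 6 remain open.

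## Appendix A: Proof of Theorem 3

Write $(\beta,t)$ for a saddle point and $f=f(t)$. Its value is finite, so $t\ne e_v$ if $v\ge2$. From (4),
$$G_k:=-\frac{\partial M}{\partial t_k}=\frac1{A^2R_kq_k}+\frac{\beta bf_k}{f^2}+\frac{\beta hf_k}{B^2q_k},$$
with the first term omitted if $v=1$. Since $M$ is homogeneous of degree $-1$ in $t$, we have $\sum_kt_kG_k=M^*$. Optimality of $t$ therefore gives
$$G_k\le M^*\text{ for all }k,\qquad G_k=M^*\text{ if }t_k>0.\tag{12}$$

### A. Positivity of $\beta$ and $t_1$

If $v=1$, then $t=e_1$ and $M(0,t)=0$, so $\beta>0$. Only Part D remains in that case. In Parts A–C, assume from now on that $v\ge2$.

By (2) and (4),
$$M(\beta',e_1)=R_1+\frac{2\beta'}{vf_1}-h\beta'^2.\tag{13}$$
If $\beta=0$, then $t$ minimizes $(\sum_kt_k/R_k)^{-1}$, so $t=e_1$ because $K^*=\{1\}$. But (13) is not maximized at $0$. Hence $\beta>0$.

Suppose $t_1=0$. By the Cauchy–Schwarz inequality and (2),
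$$f\sum_k\frac{t_kf_k}{R_k}\ge\Big(\sum_k\frac{t_kf_k}{\sqrt{R_k}}\Big)^2>c\Big(\sum_k\frac{t_k}{R_k}\Big)^2 .$$
It follows that
$$\partial_\beta M(0,t)=\frac cf-\frac{\sum_kt_kf_k/R_k}{(\sum_kt_k/R_k)^2}<0 .$$
Concavity then forces $\beta=0$, a contradiction. Hence $t_1>0$.

### B. Support and Uniqueness

Put $x_k=1/f_k$, so that $x_1>\dots>x_v>1\ge\beta$. The identity
$$\frac1{R_kf_k}=\frac v{(v-1)^2}\big(\theta-(\theta+1)f_k\big)$$
shows that $G_k/f_k$ is an affine function of $f_k$ divided by $1-\beta f_k$. Hence $G_k/f_k=C_0+C_1/(x_k-\beta)$, with $C_0,C_1$ independent of $k$. By (12), the function
$$\chi(x)=M^*x-C_0-\frac{C_1}{x-\beta},\qquad x>\beta,$$
is nonnegative at every $x_k$ and vanishes there if $t_k>0$.

If $C_1\ge0$, then $\chi$ is strictly increasing, which contradicts $\chi(x_1)=0\le\chi(x_2)$. So $C_1<0$ and $\chi$ is strictly convex. A zero at some $x_k$ with $k\ge3$ would give $\chi(x_2)<0$. Thus $G_k<M^*$ for all $k\ge3$.

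For any $t'\in\Delta_v$, convexity gives
$$M(\beta,t')\ge M^*+\sum_kt'_k(M^*-G_k).$$
Every minimizer of $M(\beta,\cdot)$ is therefore supported on $\{1,2\}$. On that segment the term $\beta h/B$ is strictly convex, because $f_1/q_1<f_2/q_2$. So the minimizer is unique. Saddle points form a product set, so they all have the same $t$.

### C. When Two Designs Are Needed

By Theorem 2 and uniqueness, $\tau=0$ outside $(\epsilon_L,\epsilon_H)$. Let $\epsilon$ lie in this interval and suppose $t=e_1$. By (13),
$$\beta=\min\Big\{1,\frac{m(\theta+v)}{w\theta}\Big\}.$$
We show that $G_2>G_1$, which contradicts (12).

If $\theta\le m$, then $\beta=1$, and substitution gives
$$G_2-G_1=\frac v{\theta(2\theta+v)}\Big[\frac{(v-3)(\theta+v)}\theta+\theta+v-1+\frac\theta m\Big].$$
This is positive for $v\ge3$. For $v=2$, the bracket is $\theta(1+1/m)-2/\theta$, which is positive since $\epsilon>\epsilon_L$.

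If $\theta>m$, put $\zeta=\theta+v>w$. Substitution, as in [1, App. E], gives
$$G_2-G_1=-\frac{2v\zeta^2\big[\zeta^2-2(w-1)\zeta+w(w-1)/2\big]}{w\theta^2(2\zeta-w)(2\zeta-v)} .$$
The bracket has roots $w-1\pm\sqrt{(w-1)(w-2)/2}$. Since $\zeta>w$ and $\epsilon<\epsilon_H$, the point $\zeta$ lies strictly between them. Again $G_2>G_1$.

### D. The Square-Root Bound

Differentiate (4) in $\beta$. Then use (12) and the identity $\beta f_k^2/q_k=f_k/q_k-f_k$:
$$\partial_\beta M=\frac bf+\frac hB-\sum_k\frac{t_kf_k}{q_k}\Big(G_k-\frac{\beta bf_k}{f^2}\Big)=B\Big(\frac b{f^2}+\frac h{B^2}-M^*\Big).$$
Since $\beta>0$ maximizes $M(\cdot,t)$, this derivative is nonnegative. Also $B>f$. Therefore
$$M^*\le\frac b{f^2}+\frac h{B^2}<\frac c{f^2}.\qquad∎$$

## Appendix B: Proof of Theorem 7

Apply Lemma 8 with $\Gamma=\Gamma_\delta$. The minimum on the right of (7) is concave in $P$, and it is invariant under permutations within $[v]$ and within $\mathcal X_{\rm N}$. We may therefore take $P=P^{(\beta)}$ with $0<\beta<1$.

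For this $P$, the operator
$$J_{P,Q^\gamma}=\sum_y\gamma_y\frac{(\Pi a_y)(\Pi a_y)^{\mathsf T}}{\langle a_y,P\rangle}$$
is linear in $\gamma$. Since $\operatorname{tr}_{-1}$ is convex, we may take $\gamma$ invariant as well. Let $d=\gamma_{\bar x}$, and let $\mu_{kj}$ be the total weight of the sets with $k$ sensitive and $j$ non-sensitive elements. The row sums give the two stated constraints.

We use the decomposition $\mathcal H=\mathcal H_1\oplus\mathcal H_2\oplus\mathcal H_3$ of [1]. Here $\mathcal H_2$ consists of the zero-sum vectors supported on $\mathcal X_{\rm N}$, and $\mathcal H_3$ is the remaining line. The nonzero summands are inequivalent irreducible representations of the permutation group, so $J_{P,Q^\gamma}$ is scalar on each. The squared norms of the projections are as follows.

| | $\mathcal H_1$ | $\mathcal H_2$ | $\mathcal H_3$ |
|---|---|---|---|
| $a_S$ | $\theta^2k(v-k)/v$ | $\theta^2j(m-j)/m$ | $\theta^2\frac{vm}w(\frac kv-\frac jm)^2$ |
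| $a_{\bar x}$ | $0$ | $(m-1)/m$ | $v/(wm)$ |

Also $\langle a_S,P\rangle=1+\theta(1-\beta)k/v+\theta\beta j/m$ and $\langle a_{\bar x},P\rangle=\beta/m$. The trace on $\mathcal H_i$ is therefore $F_i$, and the formula for $M^*(\delta)$ follows.

For the lower bound in (6), we have $M^*(\delta)\ge L_v$ by (1). Now take $P$ uniform on $[w]$. By (8) with $w$ in place of $v$, the protected outputs contribute at most $(w-1)^2/L_w$ to $\operatorname{tr}J_{P,Q^\gamma}$. The invertible outputs contribute at most $\delta m(w-1)\le\delta(w-1)^2$. The arithmetic–harmonic mean inequality gives $\operatorname{tr}_{-1}J_{P,Q^\gamma}\ge(\delta+1/L_w)^{-1}$.

For the upper bound, we always have $M^*(\delta)\le L_w$. If $\delta>0$, apply Proposition 11 with $k\in K^*$ and $d=\min\{\delta,f_k\}$. By (2), $c/f_k\le c/f_k^2\le3L_v$, so $M^*(\delta)\le4L_v+c/\delta$. Finally, $c\le3/2$ gives
$$\min\{L_w,\ c/\delta\}\le\frac3{\delta+1/L_w}.\qquad∎$$
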